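# The Price of Affine Invariance for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton methods are commonly designed to be affine invariant. We determine the cost of this requirement for smooth strongly convex–concave saddle point problems with condition number $\kappa$, when neither the dimension nor the Lipschitz constant of the Jacobian is restricted. Without invariance, $O(\kappa)$ evaluations per digit are known to suffice. Deterministic methods in each of the three classical invariance classes need $e^{\Theta(\kappa)}$ evaluations per digit, even with derivatives of all orders, provided that a space which is not transformed is used only through its inner product. For the block class used by Weiser and Deuflhard in optimal control, the deterministic cost is $\kappa^{3/2}$ up to logarithms. Finally, we construct a strongly monotone equation, with Jacobian Lipschitz constant $e^{O(\kappa^2)}$, on which every fully invariant method, randomized or not, needs $e^{\Omega(\sqrt\kappa)}$ evaluations. A norm on either the domain or the image reduces this last number to a polynomial in $\kappa$.

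**Keywords:** affine invariance, Newton methods, saddle point problems, oracle complexity

**MSC (2020):** 65H10, 49M15, 65Y20, 90C47

## 1 Introduction

Newton's method treats $F(x)=0$ and $AF(Bx)=0$ alike for all invertible $A$ and $B$. A globalized method has to measure progress, and usually retains only part of this symmetry. Three classes are standard (see Deuflhard and Heindl [7], Deuflhard [6]): (a) *error oriented* methods, which admit every $A$, (b) *residual oriented* methods, which admit every $B$, and (c) *energy oriented* methods, which admit $A=B^T$. In their work on the central path in function space, Weiser and Deuflhard [19, Section 3] dismiss full invariance because some norm is needed. They also set aside all three classes as ill suited to the structure of constrained optimization. Following Volkwein and Weiser [18], they use a fourth class, in which only the primal variables are transformed.

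These are arguments about design. They leave open whether a better algorithm could have more invariance at little cost. The present paper answers this question for strongly convex–concave saddle point problems, with cost measured in terms of the condition number $\kappa$ alone. That regime is suggested by [19], where the inverse Jacobian stays bounded in Hilbert norms along the central path (proof of Theorem 2.8), whereas the Lipschitz bound for the Jacobian blows up (Theorem 2.3). For deterministic methods, and with the classes as defined in Section 2, we show that

- each classical class needs $e^{\Theta(\kappa)}$ evaluations per digit;
- the class of [18, 19] needs $\kappa^{3/2}$, up to logarithms, so that it also loses against non-invariant methods, but only polynomially.

Earlier lower bounds for such problems do not involve invariance and are polynomial. For first order saddle point methods the optimal order is $\kappa$ (see Tseng [17], Zhang, Hong, and Zhang [20]). Higher order oracles are treated by Arjevani, Shamir, and Shiff [2] and by Li et al. [13]. D'Aspremont, Guzmán, and Jaggi [4] obtain efficient affine invariant methods for minimization by taking the norm from the feasible set. We know of no earlier exponential separation caused by invariance.

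Several of our tools are borrowed. The reduction to Krylov spaces and the rotation argument go back to Nemirovski [15]. Conformal maps are a standard means of estimating polynomial iterations (see Driscoll, Toh, and Trefethen [8]). Hiding derivatives by local modifications was used by Arjevani and Shamir [1] and by Jordan et al. [11]. Further sources are named where they are needed.

Section 2 fixes the model. The classical classes are analyzed in Section 3 and the block class in Section 4. Section 5 examines what changes when methods may be randomized or the Jacobian has a given Lipschitz constant. All hard instances are abstract equations. We do not claim that they arise from discretized control problems.

## 2 Problems, Methods, and Invariance Classes

All norms are Euclidean. Let $\mathcal M_\kappa$ consist of the $C^\infty$ maps $F$ of a Euclidean space of any dimension into itself such that
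$$\langle F'(x)h,h\rangle\ge |h|^2,\qquad \|F'(x)\|\le\kappa\qquad\text{for all }x,h. \tag{2.1}$$
For $x=(u,\lambda)$ put $\Sigma=\operatorname{diag}(I,-I)$. The saddle point class is
$$\mathcal S_\kappa=\{F=\nabla L:\ \Sigma F\in\mathcal M_\kappa\}.$$
Equivalently, $\partial_u^2L\ge I$, $\partial_\lambda^2L\le -I$, and $\|L''\|\le\kappa$. The Jacobians thus have the block form of a saddle point operator with penalty term, as in [19, (2.13)]. Every map in either class has exactly one zero $x^*$.

Let $\mathcal G$ be a group of transformations $F\mapsto AF(B\,\cdot)$. A deterministic *method* assigns points $x_0[F]=0,x_1[F],x_2[F],\dots$ to every problem of the class and to each of its transforms. It must be *local*: if $\tilde F=F$ near $x_0[F],\dots,x_j[F]$, then $x_{j+1}[\tilde F]=x_{j+1}[F]$. One evaluation therefore supplies all derivatives, and computation between evaluations is free. The method may know $\kappa$, the dimensions, and the required accuracy. It is *$\mathcal G$-invariant* if
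$$x_j[AF(B\,\cdot)]=B^{-1}x_j[F]\qquad\text{for all }(A,B)\in\mathcal G. \tag{2.2}$$
By $N(\kappa,\varepsilon)$ we denote the least $k$ for which some such method achieves $|x_k-x^*|\le\varepsilon|x^*|$ on the whole class.

| Class | Pairs $(A,B)$ | $N(\kappa,\varepsilon)/\ln(1/\varepsilon)$ |
|---|---|---|
| isometric | both orthogonal | $e^{\Theta(\kappa)}$ |
| error oriented | $A$ invertible, $B$ orthogonal | $e^{\Theta(\kappa)}$ |
| residual oriented | $A$ orthogonal, $B$ invertible | $e^{\Theta(\kappa)}$ |
| energy oriented | $A=B^T$ invertible | $e^{\Theta(\kappa)}$ |
| fully invariant | both invertible | $e^{\Theta(\kappa)}$ |
| block [18, 19] | $A=B^T$, $B=\operatorname{diag}(\bar B,I)$ invertible | $\Omega(\kappa^{3/2})$, $O(\kappa^{3/2}\ln^2\kappa)$ |
| no invariance | $A=B=I$ | $O(\kappa)$ [17] |

Table 2.1: Deterministic complexity on $\mathcal S_\kappa$ for $\kappa\ge5$ and $\varepsilon\le\kappa^{-2}$.

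The orthogonal factors express that a space which is not transformed is used only through its inner product. Corollary 3.6 removes this convention on $\mathcal M_\kappa$. An isometric method may use the norms of both spaces, but may not identify the spaces with each other. Examples are the usual Euclidean forms of damped Newton, dogleg, and Levenberg–Marquardt methods, and Broyden's method started from $F'(0)$.

Throughout, $\eta:\mathbb R\to[0,1]$ is a fixed smooth nonincreasing function with $\eta=1$ on $(-\infty,-1]$ and $\eta=0$ on $[0,\infty)$. The symbol const stands for absolute constants.

## 3 The Classical Invariance Classes

### 3.1 A Slow Pair of Saddle Point Matrices

We look for two well-conditioned saddle point matrices, one of which is an exponentially bad preconditioner for the other. The first lemma is a form of the Bernstein–Walsh inequality.

**Lemma 3.1.** *Let $\xi z(\xi)$ be holomorphic in the unit disc, continuous on its closure, and real for real $\xi$. Suppose $z(q)=0$ for some $q\in(0,1)$. Then for every $n$ there are points $\xi_1,\dots,\xi_d$ on the closed upper unit semicircle and weights $\nu_i\ge0$ of sum one such that*
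$$\sum_i\nu_i\,|r(z(\xi_i))|^2\ge q^{2k} \tag{3.1}$$
*for all $k\le n$ and all real polynomials $r$ with $\deg r\le k$ and $r(0)=1$.*

*Proof.* The function $f(\xi)=\xi^kr(z(\xi))$ is holomorphic in the disc and continuous on its closure, and $f(q)=q^k$. Poisson's formula and the Cauchy–Schwarz inequality give $q^{2k}\le\int|r(z)|^2d\nu$, where $\nu$ is the Poisson measure of the point $q$. Since the integrand is symmetric under conjugation, $\nu$ may be folded onto the upper semicircle. By Carathéodory's theorem, some finitely supported probability measure there has the same moments $\int z^a\bar z^b\,d\nu$ for $0\le a,b\le n$. □

**Lemma 3.2.** *For $m\ge4$ and $n\in\mathbb N$ there are $d>n$, a unit vector $x^*\in\mathbb R^{2d}$, and matrices*
$$M_j=\begin{bmatrix}I&C_j\\C_j&-I\end{bmatrix},\qquad C_j\text{ diagonal},\qquad \|M_j\|\le m\qquad(j=0,1),$$
*such that $M_0/m$ is orthogonal and the following holds. With $K=M_0^{-1}M_1$, $E_0=\{0\}$, and $E_k=\operatorname{span}\{Kx^*,\dots,K^kx^*\}$,*
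$$\operatorname{dist}(x^*,E_k)\ge\tanh(m/2)^k\qquad\text{for }k\le n. \tag{3.2}$$

*Proof.* Put $\theta=\arcsin(1/m)$, $\beta=2\theta/\pi$, and, with principal branches,
$$z(\xi)=1-\frac{\cos\theta}{2}\,\frac{(1+\xi)^{2-\beta}(1-\xi)^\beta}{\xi}.$$
At $\xi_0=\tanh(m/2)$ we have $(1-\xi_0)/(1+\xi_0)=e^{-m}$ and $(1+\xi_0)^2\ge4\xi_0$. Since $m\ge4$ implies $m\theta\le1.02$ and $2\cos\theta\ge1.93$,
$$z(\xi_0)\le1-2\cos\theta\;e^{-2m\theta/\pi}<0.$$
As $z(1)=1$, there is a zero $q\in(\xi_0,1)$. Take nodes and weights from Lemma 3.1, and add nodes of weight zero until $d>n$.

For $\xi=e^{\mathrm i\varphi}$ with $0\le\varphi\le\pi$, let $t=\cos^{2-\beta}(\varphi/2)\sin^\beta(\varphi/2)\in[0,1]$. Then
$$z(\xi)=1-2t\cos\theta\;e^{-\mathrm i\theta}=\frac{1-\mathrm i(1-2t)\cot\theta}{1-\mathrm i\cot\theta}. \tag{3.3}$$
Let $t_i$ belong to $\xi_i$, and set
$$C_0=\cot\theta\,I,\qquad C_1=\cot\theta\,\operatorname{diag}(1-2t_i),\qquad x^*=\big((\sqrt{\nu_i})_i,\,0\big).$$
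The identity $M_j^2=\operatorname{diag}(I+C_j^2,I+C_j^2)$ gives the norm bounds and the orthogonality.

Identify $(u,\lambda)$ with $u+\mathrm i\lambda$. Then $\Sigma M_j$ acts as $I-\mathrm iC_j$, so that $K$ multiplies the $i$-th component by $z(\xi_i)$. Every element of $x^*-E_k$ has the form $r(K)x^*$ with $r$ as in Lemma 3.1. Hence (3.1) implies (3.2). □

By (3.3), the spectrum of $K$ lies on a narrow V with vertex $1$. The origin sits about halfway along the gap between its two arms.

### 3.2 The Lower Bound

Call a triple $(M_0,M_1,x^*)$ *admissible* if the $M_j$ are symmetric, $\langle\Sigma M_jh,h\rangle\ge|h|^2$ for all $h$, and $\|M_j\|\le\kappa-1$. We write
$$K=M_0^{-1}M_1,\qquad \Gamma(p)=p-K(p-x^*),\qquad\sigma=1+1/\kappa .$$
The next lemma produces a problem whose values at given points come from $M_1$, while its derivatives there come from $M_0$.

**Lemma 3.3.** *For every admissible triple and every finite set $P$ there is $F_P\in\mathcal S_\kappa$ with zero $x^*$ such that, for each $p\in P$,*
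$$F_P(y)=\sigma M_0\,(y-\Gamma(p))\qquad\text{for }y\text{ near }p. \tag{3.4}$$

*Proof.* Choose $\delta>0$ such that the closed $\delta$-balls about the distinct points of $P\cup\{x^*\}$ are disjoint. For $\Lambda\ge1$ put $\chi(y)=\eta(\Lambda^{-1}\ln(|y|/\delta))$ and $\chi(0)=1$. Let $F_P$ be the gradient of
$$\frac\sigma2\langle M_1(y-x^*),y-x^*\rangle+\frac\sigma2\sum_{p\in P}\chi(y-p)\,\langle(M_0-M_1)(y-p),y-p\rangle .$$
Then (3.4) holds and $F_P(x^*)=0$.

Because $|y||\nabla\chi(y)|+|y|^2\|\nabla^2\chi(y)\|\le\mathrm{const}/\Lambda$, every Jacobian of $F_P$ lies within $\mathrm{const}\cdot\kappa/\Lambda$ of the segment $[\sigma M_0,\sigma M_1]$. Matrices $M$ on this segment satisfy $\langle\Sigma Mh,h\rangle\ge(1+1/\kappa)|h|^2$ and $\|M\|\le\kappa-1/\kappa$. So $F_P\in\mathcal S_\kappa$ for large $\Lambda$. □

Define the *run* of a method against the triple by $x_0=0$ and $x_{j+1}=x_{j+1}[F_{\{x_0,\dots,x_j\}}]$. The right hand side of (3.4) does not depend on $P$. By locality and induction, $x_0,\dots,x_{j+1}$ are the actual iterates on $F_P$ whenever $P\supset\{x_0,\dots,x_j\}$.

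**Lemma 3.4.** *Let the method be invariant under a pair $(A,B)$ with $AM_0B=M_0$. If $B$ fixes $x_i$ and $\Gamma(x_i)$ for all $i\le j$, then $B$ fixes $x_{j+1}$.*

*Proof.* Let $P=\{x_0,\dots,x_j\}$. For $y$ near $x_i$ the point $By$ is near $x_i$, and
$$AF_P(By)=\sigma AM_0B\,(y-\Gamma(x_i))=F_P(y).$$
Locality and (2.2) give $x_{j+1}=B^{-1}x_{j+1}$. □

**Theorem 3.5.** *Let $\kappa\ge5$ and $k\in\mathbb N$. For every deterministic isometric or energy oriented method there is $F\in\mathcal S_\kappa$ with $|x^*|=1$ and*
$$|x_j-x^*|\ge\tanh\Big(\frac{\kappa-1}2\Big)^j\qquad\text{for all }j\le k .$$
*Consequently, for each of the first five classes in Table 2.1 and $0<\varepsilon<1$,*
$$N(\kappa,\varepsilon)\ge\tfrac16\,e^\kappa\ln(1/\varepsilon).$$

*Proof.* Lemma 3.2 with $m=\kappa-1$ and $n=k$ gives an admissible triple. It suffices to show that the run satisfies $x_j\in E_j$ for $j\le k$. Suppose this holds up to some $j<k$. Then $W=E_{j+1}$ contains $x_i$ and $\Gamma(x_i)$ for all $i\le j$.

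For an isometric method, let $B$ be the identity on $W$ and minus the identity on $W^\perp$. The matrix $A=M_0B^{-1}M_0^{-1}$ is orthogonal, since $M_0/m$ is. Lemma 3.4 yields $x_{j+1}\in W$.

For an energy oriented method, let $W'$ be the space orthogonal to $W$ with respect to the nondegenerate form $[v,w]=\langle M_0v,w\rangle$. Its dimension is at least $2d-k>d$, so the form does not vanish identically on it. Hence the vectors $w\in W'$ with $[w,w]\ne0$ are dense in $W'$. For each of them, the reflection
$$Bv=v-2\,\frac{[v,w]}{[w,w]}\,w$$
fixes $W$ pointwise and satisfies $B^TM_0B=M_0$. By Lemma 3.4, $[x_{j+1},w]=0$. Thus $x_{j+1}\in(W')'=W$.

Error oriented, residual oriented, and fully invariant methods are isometric. The bound on $N$ follows from
$$-\ln\tanh(m/2)\le\frac{2}{e^m-1}\le6e^{-\kappa}. \qquad\square$$

**Corollary 3.6.** *Let $\kappa\ge5$. On $\mathcal M_\kappa$, the bound $N(\kappa,\varepsilon)\ge\frac1{12}e^\kappa\ln(1/\varepsilon)$ holds for deterministic methods that are merely invariant under all pairs $(A,I)$, or merely under all pairs $(I,B)$.*

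*Proof.* Use Lemma 3.2 with $m=\kappa-1$ and $n=2k$, and put $O=\Sigma M_0/m$. For orthogonal $R$ consider
$$G=RO^{-1}\Sigma F_P(R^T\cdot).$$
The class $\mathcal M_\kappa$ contains the conjugates of $\Sigma F_P$ by $R$ and by $RO^{-1}$. The map $G$ arises from the first by an orthogonal change of the image, and from the second by an orthogonal change of the domain. In both cases it therefore suffices to bound the errors on $G$.

The zero of $G$ is $Rx^*$. Near $p\in RP$ we have $G(y)=\sigma m\,(y-R\Gamma(R^Tp))$, so a run is defined as before. Suppose $R$ has been chosen such that $x_i\in RE_{2i}$ for $i\le j<k$. The answers at these points, and hence $x_{j+1}$, are unchanged if $R$ is altered only on $E_{2j+1}^\perp$.

Moreover $E_{2j+2}\ne E_{2j+1}$. Otherwise this space would be invariant under the invertible matrix $K$ and would contain $x^*$, contrary to (3.2). So $R$ can be altered to achieve $x_{j+1}\in RE_{2j+2}$. In the end, $|x_k-Rx^*|\ge\tanh(m/2)^{2k}$. □

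### 3.3 A Fully Invariant Continuation Method

A singly exponential bound is attained without any norm. The algorithm is the method of continuity, carried out by nested contractions (compare Gaponenko [9]).

**Theorem 3.7.** *For $\kappa\ge5$ and $\varepsilon\le1/2$ there is a deterministic fully invariant method that reaches relative error $\varepsilon$ on $\mathcal M_\kappa$ and on $\mathcal S_\kappa$ with at most $e^{10\kappa}\ln(1/\varepsilon)$ evaluations.*

*Proof.* The method forms fixed linear combinations of values of $G=F'(0)^{-1}F$, and is therefore fully invariant. Since $F$ and $\Sigma F$ have the same $G$, we may assume $F\in\mathcal M_\kappa$. Put
$$J=F'(0),\qquad\ell=\lceil8\kappa\rceil,\qquad G_j(x)=x+\tfrac j\ell\,(G(x)-x)\quad(0\le j\le\ell).$$
Each $JG_j$ is a convex combination of $J$ and $F$, and so satisfies (2.1).

We construct procedures $\Pi_j(x,f)$ that reduce the distance from $x$ to the solution of $G_j(y)=f$ by a factor of at least four. Set $\Pi_0(x,f)=f$. Given $\Pi_j$, let $G_{j+1}(y^*)=f$ and consider the step
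$$\hat f=f-(G(x)-x)/\ell,\qquad x^+=\Pi_j(x,\hat f). \tag{3.5}$$
If $G_j(\hat y)=\hat f$, then
$$JG_j(\hat y)-JG_j(y^*)=\big((F-J)(y^*)-(F-J)(x)\big)/\ell .$$
As $F-J$ is $2\kappa$-Lipschitz, $|\hat y-y^*|\le\frac14|x-y^*|$. Therefore
$$|x^+-y^*|\le\big(\tfrac14\cdot\tfrac54+\tfrac14\big)|x-y^*|=\tfrac9{16}|x-y^*| .$$
Since $(9/16)^3<1/4$, three steps (3.5) define $\Pi_{j+1}$.

The numbers of evaluations satisfy $n_0=0$ and $n_{j+1}=3(n_j+1)$, whence $n_\ell<\frac32\,3^\ell$. Applying $\Pi_\ell(\cdot,0)$ exactly $\lceil\log_4(1/\varepsilon)\rceil$ times gives the claim. □

## 4 The Block Invariance Class

A block invariant method can separate primal from dual variables, and it has a norm for the latter. A primal norm must be taken from the problem itself. This costs a factor $\sqrt\kappa$.

**Theorem 4.1.** *For deterministic block invariant methods on $\mathcal S_\kappa$, with $\kappa\ge5$ and $\varepsilon\le1/2$,*
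$$\tfrac14\,\kappa^{3/2}\ln\frac1{\kappa\varepsilon}\ \le\ N(\kappa,\varepsilon)\ \le\ \mathrm{const}\;\kappa^{3/2}\,(\ln\kappa)^2\,\ln\frac\kappa\varepsilon .$$

*Proof.* **Lower bound.** Fix $k$ and let $m=\kappa-1$. Apply Lemma 3.1 with $n=k$ to
$$z=\frac1m+\Big(m^2-\frac1m\Big)t,\qquad t(\xi)=-\frac{(1-\xi)^2}{4\xi},\qquad q=\frac{m^{3/2}-1}{m^{3/2}+1}.$$
On the unit circle $t\in[0,1]$. Define diagonal matrices
$$T=\operatorname{diag}(t(\xi_i)),\qquad X=\tfrac1mI+\big(1-\tfrac1m\big)T,\qquad C=\big((m^2-1)TX^{-1}\big)^{1/2}.$$
Then $Z=X+XC^2$ equals $\operatorname{diag}(z(\xi_i))$, and both $X$ and $XC^2$ are affine functions of $Z$. With $u^*=(\sqrt{\nu_i})_i$ put
$$M_0=\begin{bmatrix}X^{-1}&0\\0&-I\end{bmatrix},\qquad M_1=\begin{bmatrix}I&C\\C&-I\end{bmatrix},\qquad x^*=(u^*,Cu^*).$$
Since $I/m\le X\le I$ and $T\le X$, the triple is admissible and $|x^*|\le m$.

Let $U_j=\operatorname{span}\{Zu^*,\dots,Z^ju^*\}$. For $u,v\in U_j$,
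$$\Gamma(u,Cv)=\big(u-Xu-XC^2v+Zu^*,\ Cu\big)\in U_{j+1}\times CU_j. \tag{4.1}$$
By (3.1), more than $k$ distinct values $z(\xi_i)$ carry positive weight, and at least $k$ of them have $t>0$. Hence $\dim CU_j=j$ for $j\le k$.

Rotating the dual variable by an orthogonal $R$ gives another admissible triple with the same $M_0$. We choose $R$ inductively so that the run satisfies $x_i=(u_i,\lambda_i)\in U_i\times RCU_i$. Suppose this holds for $i\le j<k$.

Let $\bar B$ be the reflection, orthogonal with respect to $X^{-1}$, whose fixed space is $U_{j+1}$. By (4.1), Lemma 3.4 applies to $B=\operatorname{diag}(\bar B,I)$ and gives $u_{j+1}\in U_{j+1}$. Again by (4.1), the answers at $x_0,\dots,x_j$ are unchanged if $R$ is altered only on $(CU_j)^\perp$. Such an alteration achieves $\lambda_{j+1}\in RCU_{j+1}$.

Thus the error after $k$ evaluations is at least $\operatorname{dist}(u^*,U_k)\ge q^k\ge q^k|x^*|/\kappa$. Finally, $-\ln q\le2/(m^{3/2}-1)\le4\kappa^{-3/2}$.

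**Upper bound.** Equip the primal space with the inner product given by $H=\partial_u^2L(0)$. This changes norms by a factor of at most $\sqrt\kappa$. In the new inner product,
$$\|L''\|\le\kappa,\qquad\partial_u^2L\ge I/\kappa,\qquad\partial_\lambda^2L\le-I .$$
We use an accelerated proximal point scheme in the manner of Lin, Jin, and Jordan [14]; see Kovalev and Gasnikov [12] for a refined version. It forms fixed linear combinations of values of $H^{-1}\partial_uL$ in the primal space and of $\partial_\lambda L$ in the dual space. It is therefore block invariant.

The function
$$\phi(z)=\min_u\max_\lambda\ \big(L(u,\lambda)+\tfrac12|u-z|^2\big)$$
is the Moreau envelope of a $1/\kappa$-strongly convex function with minimizer $u^*$. So $\nabla\phi$ is $1$-Lipschitz, and $\phi$ is $\gamma$-strongly convex with $\gamma=1/(\kappa+1)$. If $x(z)=(u(z),\lambda(z))$ is the inner saddle point, then $\nabla\phi(z)=z-u(z)$ and $x(u^*)=x^*$.

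The inner problem is $1$-strongly monotone and $(\kappa+1)$-Lipschitz. Hence $x(\cdot)$ is $1$-Lipschitz, and the extragradient method reduces the inner error by a factor $\delta$ in $O(\kappa\ln(1/\delta))$ evaluations [17]. Let $\bar x=(z_0,\bar\lambda)$ be the current approximation and $\rho=|\bar x-x^*|$. Starting each inner solve at $\bar x$, we obtain $x(z)$ with error at most $\delta(\rho+|z-u^*|)$.

Apply Nesterov's method to $\phi$, starting at $z_0$, with step one and momentum $(1-\sqrt\gamma)/(1+\sqrt\gamma)$. If $e_i$ are the gradient errors, Schmidt, Le Roux, and Bach [16, Proposition 4] give
$$|z_j-u^*|\le\sqrt{2/\gamma}\,(1-\sqrt\gamma)^{j/2}\rho+\frac2\gamma\sum_{i\le j}|e_i| .$$
As long as the iterates stay within $2\sqrt{2/\gamma}\,\rho$ of $u^*$, the extrapolated points stay within three times that distance, and so $|e_i|\le7\delta\sqrt{2/\gamma}\,\rho$.

Take $O(\sqrt\kappa\ln\kappa)$ steps with $\delta=\kappa^{-\mathrm{const}}$. By induction the iterates do stay in this ball, and the last one is within $\rho/4$ of $u^*$. One more inner solve gives a point within $\rho/2$ of $x^*$. Halving the error thus costs $O(\kappa^{3/2}\ln^2\kappa)$ evaluations, and $O(\ln(\kappa/\varepsilon))$ halvings suffice. □

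## 5 Randomization and Lipschitz Continuous Jacobians

The problem in Theorem 3.5 depends on the method, and its second derivative is not controlled. For fully invariant methods on $\mathcal M_\kappa$ both restrictions can be removed, at the price of a smaller exponent. A *randomized* method is local for each value of its random seed, and (2.2) is required only in distribution.

**Theorem 5.1.** *For every $\kappa\ge80$ there is $F\in\mathcal M_\kappa$, with $|x^*|=1$ and $\sup\|F''\|\le\exp(\mathrm{const}\,\kappa^2)$, on which every randomized fully invariant method satisfies, almost surely,*
$$|x_j-x^*|\ge\tfrac12\qquad\text{for all }j\le\tfrac18\exp\sqrt{\kappa/5}.$$

*Proof.* We construct a map that reveals only two new Krylov directions per evaluation, in the spirit of the zero-chains of Carmon et al. [3]. The difficulty is to keep it monotone.

Apply Lemma 3.2 with $m=\sqrt{\kappa/5}$ and $n=\lfloor e^m/4\rfloor$. Since $1-\tanh(m/2)\le2e^{-m}$,
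$$\operatorname{dist}(x^*,E_n)\ge1-2ne^{-m}\ge\tfrac12 . \tag{5.1}$$
Each $J_i=\Sigma M_i$ is the identity plus a skew matrix. The difference $S=J_1-J_0$ is skew, $\|S\|\le2m$, and $SE_k\subset J_0E_{k+1}$.

**Skew truncations.** Because $\langle v,J_0v\rangle=|v|^2$, there is a projection $Q_k$ onto $E_{k+1}$ along $(J_0E_{k+1})^\perp$. From
$$|Q_kx|^2=\langle Q_kx,J_0Q_kx\rangle=\langle x,J_0Q_kx\rangle$$
we obtain $\|Q_k\|\le m$. The transpose $Q_k^T$ projects onto $J_0E_{k+1}$. Hence $S_k=\frac12(SQ_k+Q_k^TS)$ is skew and satisfies
$$\|S_k\|\le2m^2,\qquad S_k=S\ \text{ on }E_k,\qquad\operatorname{range}S_k\subset J_0E_{k+2}. \tag{5.2}$$

**Gluing.** Let $P_k$ be the orthogonal projection onto $E_k^\perp$, and put $t_k=|P_kx|^2$. For $\Lambda\ge1$ set
$$\psi(t)=\eta(\Lambda^{-1}\ln 4t),\quad\psi(0)=1,\qquad\chi_k(x)=\psi(t_k),\quad\chi_{-1}=0 .$$
Then $0\le\chi_0\le\dots\le\chi_n\le1$. With $D_k=S_k-S$ define
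$$\Phi(x)=J_1(x-x^*)+\sum_{k=0}^n\big(\chi_k(x)-\chi_{k-1}(x)\big)D_kx .$$
By (5.1) all $\chi_k$ vanish at $x^*$, so $\Phi(x^*)=0$. Near $E_j$ we have $\chi_k=1$ for $j\le k\le n$, and (5.2) gives
$$J_0^{-1}\Phi(x)-x\in E_{j+2}\qquad\text{for }x\text{ near }E_j,\ j\le n. \tag{5.3}$$

**Monotonicity.** With $c_k=\chi_k'(x)h$,
$$\Phi'(x)h=\Big(J_0+(1-\chi_n)S+\sum_k(\chi_k-\chi_{k-1})S_k\Big)h+\sum_k(c_k-c_{k-1})D_kx . \tag{5.4}$$
The matrix in parentheses is the identity plus a skew matrix, and its norm is at most $m+2m^2$. By (5.2), $|D_kx|\le3m^2\sqrt{t_k}$. We need a bound for the last sum that does not depend on $n$.

Let $p$ be the piecewise linear function through $(0,0)$ and the points $(t_k,\langle P_kx,h\rangle)$, continued as a constant beyond $t_0$. It is well defined, since equal values $t_k$ correspond to equal vectors $P_kx$. The Cauchy–Schwarz inequality in the mutually orthogonal spaces $E_k\ominus E_{k-1}$ and $E_n^\perp$ gives $\|p'\|\le|h|$ in $L^2(0,\infty)$. Hardy's inequality then gives $\|p/t\|\le2|h|$.

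The function $c=2\psi'p$ has $c(t_k)=c_k$ and vanishes for large $t$. Thus
$$\sum_{k=0}^n\sqrt{t_k}\,|c_k-c_{k-1}|\le\int_0^\infty\!\sqrt t\,|c'(t)|\,dt\le\big(4\|t^{3/2}\psi''\|+2\|t^{1/2}\psi'\|\big)|h|\le\frac{\mathrm{const}}{\sqrt\Lambda}\,|h| .$$
The last inequality holds because $t|\psi'|$ and $t^2|\psi''|$ are at most $\mathrm{const}/\Lambda$ and are supported on an interval of measure $\Lambda$ with respect to $dt/t$.

For $\Lambda=\mathrm{const}\cdot m^4$, the last sum in (5.4) therefore has norm at most $|h|/2$. Since $2(m+2m^2+\frac12)\le5m^2$, we obtain $2\Phi\in\mathcal M_\kappa$. We append one scalar variable and set
$$F(x,\tau)=(2\Phi(x),\tau).$$

**Second derivative.** With $D_{n+1}=0$, the nonlinear part of $\Phi$ is $\sum_k\chi_k(x)(D_k-D_{k+1})x$. The matrix $D_k-D_{k+1}$ vanishes on $E_k$. So the second derivative of the $k$-th term is bounded by $\mathrm{const}\cdot m^2/\sqrt{t_k}$, and it vanishes unless $t_k\ge e^{-\Lambda}/4$. Summation gives
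$$\|F''\|\le\mathrm{const}\,(n+1)m^2e^{\Lambda/2}\le\exp(\mathrm{const}\,\kappa^2).$$

**The iterates.** By invariance we may run the method on $G(x,\tau)=(J_0^{-1}\Phi(x),\tau)$. Suppose that $2j\le n$ and that the iterates up to index $j$ lie in $E_{2j}\times\{0\}$ almost surely. For $w\perp E_{2j+2}$ and $\alpha\ne0$ put
$$B(x,\tau)=(x,\ \alpha\tau+\langle w,x\rangle).$$
By (5.3), $B^{-1}G(B\,\cdot)=G$ near $E_{2j}\times\{0\}$. Locality and invariance show that the law of the next iterate $(x,\tau)$ is invariant under $B$.

The choice $\alpha=2$, $w=0$ forces $\tau=0$ almost surely. The choice $\alpha=1$, with $w$ running through a basis of $E_{2j+2}^\perp$, then forces $x\in E_{2j+2}$ almost surely. Induction and (5.1) complete the proof. □

A single norm changes the situation. The following argument adapts the descent method of Goldstein [10], in the randomized form of Zhang et al. [21] and with the bisection of Davis et al. [5] and Jordan et al. [11].

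**Proposition 5.2.** *Let $\kappa\ge2$ and $\varepsilon\le1/2$. On the problems in $\mathcal M_\kappa$ or $\mathcal S_\kappa$ with $|x^*|\sup\|F''\|\le\omega$, there are deterministic error oriented and residual oriented methods that reach relative error $\varepsilon$ with*
$$O\big(\kappa^8\ln\kappa\;\ln(2+\omega)\,\ln(\kappa/\varepsilon)\big)$$
*evaluations. Randomized versions achieve this in expectation without the factor $\ln(2+\omega)$ and without any bound on $F''$.*

*Proof.* Let $G=F'(0)^{-1}F$ or $G=F(F'(0)^{-1}\cdot)$, respectively. The admitted transformations act on $G$ by orthogonal conjugation, with which the following iteration commutes. Since the conditions (2.1) are convex, all convex combinations of Jacobians of $G$ have singular values in $[1/\kappa,\kappa]$.

At a point $x$ with $r=G(x)\ne0$, put $f(y)=\langle r,G(y)\rangle/|r|$ and $\delta=|r|/(4\kappa^3)$. We maintain a convex combination $g$ of gradients of $f$, initially $\nabla f(x)$. It always satisfies $1/\kappa\le|g|\le\kappa$. Try $y=x-\delta g/|g|$. If $f(y)\le f(x)-\delta|g|/4$, accept $y$. In that case
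$$|G(y)|^2\le|r|^2-\frac{|r|\delta}{2\kappa}+\kappa^2\delta^2=\Big(1-\frac1{16\kappa^4}\Big)|r|^2 .$$

Otherwise the mean of $\langle\nabla f,g\rangle$ over the segment $[x,y]$ is less than $|g|^2/4$. Bisect repeatedly, keeping a half with the same property. We have $\sup\|G''\|\le\sup\|F''\|$ and $|r|\le|G(0)|\le\kappa|x^*|$. So $O(\ln(2+\omega))$ bisections yield a point $z$ with $\langle\nabla f(z),g\rangle\le|g|^2/2$.

Replace $g$ by $g^+=(1-s)g+s\nabla f(z)$ with $s=1/(2\kappa^4)$, and try again. Since
$$|g^+|^2\le(1-s)|g|^2+s^2\kappa^2\le\Big(1-\frac1{4\kappa^4}\Big)|g|^2, \tag{5.5}$$
a step is accepted after $O(\kappa^4\ln\kappa)$ trials. After $O(\kappa^4\ln(\kappa/\varepsilon))$ accepted steps, $|G|$ has decreased by the sufficient factor $\varepsilon/\kappa^2$.

If $z$ is instead drawn uniformly from $[x,y]$, then (5.5) holds in conditional expectation. The probability of $j$ successive failures is then at most $\kappa^4(1-1/(4\kappa^4))^j$, which gives the randomized bound. □

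*Remark 5.3.* The equation of Theorem 5.1 is thus solved with polynomially many evaluations per digit once either space carries its norm. This gives a quantitative meaning to the view of [19] that a norm cannot be dispensed with. The proposition also marks the limits of Theorem 3.5. For error oriented and residual oriented methods, the exponential bound needs both determinism and very large second derivatives.

## Conclusion

On strongly convex–concave problems with no bound on higher derivatives, the invariance class of Weiser and Deuflhard cannot be exchanged for a classical one, as defined in Table 2.1, without raising the deterministic cost per digit from about $\kappa^{3/2}$ to $e^{\Theta(\kappa)}$. Nor can any deterministic method in their class reach the order $\kappa$ available without invariance. For fully invariant methods on monotone equations, a superpolynomial loss persists under randomization and a Jacobian Lipschitz bound $e^{O(\kappa^2)}$.

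Three questions remain open. The first is the constant in the exponent, which lies between $1$ and $10$. The second is the randomized complexity of full invariance on $\mathcal M_\kappa$, which for fixed relative error below $1/2$ lies between $e^{\Omega(\sqrt\kappa)}$ and $e^{O(\kappa)}$. The third is whether Theorem 5.1 has an analogue on $\mathcal S_\kappa$, since the map constructed there is not required to come from a Lagrangian.
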